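\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\relu{\mathrm{ReLU}}
\def\mF{\bm{F}}
\def\mH{\bm{H}}
\def\mU{\bm{U}}
\def\vp{\bm{p}}
\def\vq{\bm{q}}

\begin{document}
\title{Image Convolutions as Spatial Graph Convolutions: A Telescoping Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Image Convolutions as Spatial Graph Convolutions}
\institute{}
\maketitle

\begin{abstract}
Spatial Graph Convolutional Networks (SGCNs) weigh the neighbors of a node by ReLU functions of their relative positions. Danel et al.\ proved that every image convolution whose filter has $n$ entries is a linear combination of $n$ such aggregations with a common direction. Their argument chooses a generic direction, sorts the filter positions along it, places thresholds between them, and solves a triangular system by recursion. We prove the same theorem by verifying one formula: list the entries of the filter row by row, and use their second differences as the weights. The proof (i) consists of two telescoping sums, (ii) relies on no auxiliary result, and (iii) gives all parameters in closed form.
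\end{abstract}

\section{Introduction}

Convolutional Neural Networks (CNNs) assign a separate weight to each position of a window sliding over an image. Basic Graph Convolutional Networks (GCNs)~\cite{kipf} see only which nodes are adjacent, so on a pixel grid they cannot tell the left neighbor from the right one. A natural test for a richer layer is therefore whether it can reproduce image convolutions. Results of this kind are known for layers with one adjacency matrix per direction~\cite{such}, for filters conditioned on edge labels~\cite{ecc}, and, in a limit, for multi-head self-attention~\cite{cordonnier}.

For Spatial Graph Convolutional Networks (SGCNs), the corresponding result is the main theorem of Danel et al.~\cite[Theorem~1]{sgcn}, later illustrated on examples in~\cite{incomplete}. Its core is an interpolation problem: $n$ ReLU units have to take prescribed values at the $n$ positions of the window. The shortest earlier route that we know is the argument of Zhang et al.~\cite[Theorem~1]{zhang} for fitting a finite sample by a two-layer network. Both~\cite{sgcn} and~\cite{zhang} project the points onto a generic line, put thresholds between the sorted projections, and obtain the weights from a triangular linear system.

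In this paper, we use the grid to remove these steps. The row-by-row number of a position in the window is an affine function of its coordinates, so an SGCN filter can compute it. On consecutive integers, a combination of ReLU units is just a cumulative sum taken twice, and it is undone by taking differences twice.

Both ingredients are standard. Row-by-row numbering is used to compare graph and image convolutions in~\cite{such}, and positional encoding of grid indices is a common device in neural approximation, see e.g.~\cite{li}. Writing a piecewise linear function as a sum of ReLU units weighted by its changes of slope is classical in spline theory; see~\cite[Section~3.2]{jentzen} for this formula and~\cite[Section~3.5]{devore} for interpolation by shallow networks. What we add is their combination in the present setting:
\begin{itemize}
    \item The theorem of~\cite{sgcn} is proved by a direct computation, with the same number of SGCN filters and the same sharing of one direction (Section~\ref{sec:theory}).
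    \item The parameters are explicit. The direction and the biases are integers determined by the window size, and each weight depends on at most three entries of the filter.
\end{itemize}

\section{Convolutions on graphs and images}

This section fixes the notation. We first recall the SGCN layer, and then write it on a pixel grid next to the ordinary convolution.

\subsection{The SGCN layer}

Suppose that every node $v$ of a graph has a set of neighbors $N_v$, a position $\vp_v\in\R^m$, and a feature vector $\bm{h}_v\in\R^d$. An SGCN filter~\cite{sgcn} with parameters $\mU\in\R^{m\times d}$ and $\bm{b}\in\R^d$ returns
\begin{equation}\label{eq:sgcn}
    \bar{\bm{h}}_v(\mU,\bm{b})=\sum_{v'\in N_v}\relu\big(\mU^T(\vp_{v'}-\vp_v)+\bm{b}\big)\odot\bm{h}_{v'},
\end{equation}
where $\relu(x)=\max(x,0)$ and the product $\odot$ act coordinate by coordinate. A layer concatenates the outputs of several filters and applies an affine map followed by $\relu$ at each node.

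\subsection{Images as graphs}

Let $\mH=[h_{\vq}]\in\R^{N\times K}$ be an image, indexed by pixels $\vq\in\{1,\ldots,N\}\times\{1,\ldots,K\}$, and put $h_{\vq}=0$ outside this range. Let $P=\{-k,\ldots,k\}^2$ be the window, with the first coordinate indexing rows. A convolutional filter $\mF=[f_{\vp}]_{\vp\in P}$ acts on the image by
\begin{equation}\label{eq:cnn}
    (\mF*\mH)_{\vq}=\sum_{\vp\in P}f_{\vp}\,h_{\vq+\vp}.
\end{equation}

The graph of the image is the one used in the proof in~\cite{sgcn}. Pixel $\vq$ is a node with position $\vq$ and feature $h_{\vq}$, and its neighbors are the pixels in $\vq+P$, including $\vq$ itself. For $\mU\in\R^{2\times1}$ and $b\in\R$, formula~\eqref{eq:sgcn} then defines the image
\begin{equation}\label{eq:grid}
    \bar{\mH}(\mU,b)_{\vq}=\sum_{\vp\in P}\relu(\mU^T\vp+b)\,h_{\vq+\vp}.
\end{equation}
Positions outside the image contribute zero to both~\eqref{eq:cnn} and~\eqref{eq:grid}, so these formulas also hold at the border.

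\section{From CNN filters to SGCN parameters}
\label{sec:theory}

We now state and prove the theorem. Afterwards, we compare the argument with the earlier ones and note what the formulas give for whole layers.

\paragraph{Theoretical result.} The first part of the statement below is~\cite[Theorem~1]{sgcn}. The second part specifies the parameters.

\begin{theorem}\label{thm:conv}
Let $\mF=[f_{\vp}]_{\vp\in P}$ be a convolutional filter with $n=(2k+1)^2$ entries. There are $\mU\in\R^{2\times1}$, $b_1,\ldots,b_n\in\R$, and $\bm{w}\in\R^n$ such that every image $\mH\in\R^{N\times K}$ satisfies
\[
    \mF*\mH=\sum_{i=1}^n w_i\,\bar{\mH}(\mU,b_i).
\]
Namely, if $a_1,\ldots,a_n$ are the entries of $\mF$ listed row by row and $a_0=a_{-1}=0$, one can take
\begin{equation}\label{eq:params}
    \mU=[2k+1,\;1]^T,\qquad b_i=\tfrac{n+3}{2}-i,\qquad w_i=a_i-2a_{i-1}+a_{i-2}.
\end{equation}
\end{theorem}

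\begin{proof}
In the row-by-row order, the position $\vp=[x,y]^T\in P$ has number
\[
    t=(2k+1)(x+k)+(y+k)+1=\mU^T\vp+\tfrac{n+1}{2}.
\]
Thus $f_{\vp}=a_t$ and $\mU^T\vp+b_i=t-i+1$. Since $w_i=(a_i-a_{i-1})-(a_{i-1}-a_{i-2})$, telescoping twice gives
\begin{align*}
    \sum_{i=1}^n w_i\,\relu(\mU^T\vp+b_i)
    &=\sum_{i=1}^t(t-i+1)\,w_i
     =\sum_{s=1}^t\sum_{i=1}^s w_i\\
    &=\sum_{s=1}^t(a_s-a_{s-1})
     =a_t=f_{\vp}.
\end{align*}
Multiply by $h_{\vq+\vp}$ and sum over $\vp\in P$. By~\eqref{eq:cnn} and~\eqref{eq:grid}, the result is the claimed equality at the pixel $\vq$. \qed
\end{proof}

\paragraph{Comparison with earlier arguments.} The proofs in~\cite{sgcn,zhang} need a direction that separates the positions, the ordering induced by that direction, and thresholds that interlace the projections. They then show that the matrix of ReLU values is triangular with a nonzero diagonal. Zhang et al.\ conclude that this matrix is invertible. Danel et al.\ recover each one-entry filter recursively and expand $\mF$ in these filters. The general slope formula~\cite{jentzen} could replace the inversion, but it takes separated and sorted points as input and divides by the gaps between them.

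With the parameters~\eqref{eq:params}, nothing has to be chosen, sorted, or solved, and no quantity has to be shown to be nonzero. The reason is that the same triangular matrix now equals $[\relu(t-i+1)]_{t,i=1}^n$, the square of the cumulative-sum matrix. This saving comes from the grid. The earlier arguments also apply to irregular sets of positions, which the theorem does not concern.

\paragraph{Whole layers.} Formula~\eqref{eq:params} shows that integer filters have integer SGCN parameters, and that $|w_i|\le4\max_{\vp}|f_{\vp}|$ for every window size. Since $\mU$ and $b_i$ do not depend on $\mF$, the same $n$ SGCN filters also serve a layer with many channels. Indeed, let the input channels be $\mH_1,\ldots,\mH_d$, and let the $o$-th output channel of a CNN layer be $\relu(\sum_c\mF_{co}*\mH_c+\beta_o)$. In the $i$-th filter~\eqref{eq:sgcn}, repeat the column $\mU$ and the bias $b_i$ for all $d$ channels. The concatenated output then consists of the images $\bar{\mH}_c(\mU,b_i)$. Connect the image with indices $(c,i)$ to the output $o$ by the weight $w_i$ computed from $\mF_{co}$, and keep the bias $\beta_o$. By Theorem~\ref{thm:conv}, the two layers agree on every input.

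\section{Example: a case study of the Sobel filter}

To illustrate the construction, we convert the edge detector
\[
    \mF=\begin{bmatrix}1&\;0\;&-1\\2&0&-2\\1&0&-1\end{bmatrix}.
\]
Every $3\times3$ filter uses $\mU=[3,1]^T$ and $b_i=6-i$. The weights are computed in Table~\ref{tab:sobel}. At the position $\vp=[0,1]^T$, for instance, the nine ReLU units return $6,5,4,3,2,1,0,0,0$. Their weighted sum is $6-10+12-10=-2$, the last entry in the middle row of $\mF$.

\begin{table}
\caption{SGCN weights for the Sobel filter. Taking differences moves one row down, and taking cumulative sums moves one row up.}
\label{tab:sobel}
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lrrrrrrrrr}
\hline
$i$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9\\
\hline
$a_i$ & $1$ & $0$ & $-1$ & $2$ & $0$ & $-2$ & $1$ & $0$ & $-1$\\
$a_i-a_{i-1}$ & $1$ & $-1$ & $-1$ & $3$ & $-2$ & $-2$ & $3$ & $-1$ & $-1$\\
$w_i$ & $1$ & $-2$ & $0$ & $4$ & $-5$ & $0$ & $5$ & $-4$ & $0$\\
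\hline
\end{tabular}
\end{table}

\section{Conclusion}

We gave a direct proof of the theorem of Danel et al.\ that spatial graph convolutions express every image convolution. Once the common direction numbers the window row by row, the SGCN filters sum their weights twice, so the required weights are the second differences of the CNN filter. The same formula converts a trained convolutional layer into an equivalent SGCN layer with at most two subtractions per filter entry.

\end{document}
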